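# Critical Scaling of Residual Networks with Anticorrelated Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual branches of a deep network must be rescaled for its hidden states to have a non-trivial limit, and the right scale depends on how the weights are correlated across layers. For fractional Gaussian weights with Hurst index $H\ge 1/2$, the scale at depth $L$ is known to be $L^{-H}$. We settle the remaining range $0<H<1/2$, for bounded smooth activations and every width $N$. The critical scale is $\min\{(N/L)^{1/2},L^{-H},L^{-1/4}\}$, with a logarithmic correction at $H=1/4$. We identify the limit in every regime, including the boundaries between regimes. Narrow networks follow a deterministic gradient flow. Wide networks become Gaussian, and for $H\le 1/4$ their covariance solves a new kernel equation generated by the second iterated sums of the weights. In particular, the width and depth limits do not commute.

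## 1. Introduction

Scaling limits are among the main tools for studying deep networks. Large width leads to Gaussian processes and kernel methods [8, 11], large depth turns residual networks into differential equations [14], and both limits guide the choice of initialisation. In this article, we study the residual network
$$h_{k+1}=h_k+\alpha V_k\varphi(h_k),\qquad k=0,\dots,L-1,\tag{1.1}$$
where the $V_k$ are $N\times N$ Gaussian matrices. The *critical scale* is the size of $\alpha$ at which the network stops being close to the identity.

For independent layers the critical scale is $L^{-1/2}$ [14], and the width and depth limits commute [7]. For tied weights it is $L^{-1}$, and they commute as well [15]. Marion, Fermanian, Biau and Vert [14] raised the question of how the scale depends on the regularity of the weights across layers, and explored it numerically with fractional Gaussian noise. Benning, Nourdin and Peccati [2] recently proved that the scale is $L^{-H}$ for $H>1/2$, at fixed width and for bounded smooth activations. Their proof rests on Young integration, which is unavailable for $H<1/2$. In that range the layers are negatively correlated. To our knowledge, neither the critical scale as a function of $(N,L)$ nor the joint limit was known there.

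Our results have a parallel in the work of Lemercier, Lyons and Salvi [12]. They show that the signature kernel of highly oscillatory paths should be computed from a Goursat system whose coefficients contain inner products of higher iterated integrals, in addition to those of increments. The covariance of (1.1) is a nonlinear relative of the signature kernel, driven by the oscillatory sequence of weights. The second level of this sequence is related to two parameters,
$$\lambda_L=\frac{\alpha^2L}{N},\qquad \mu_L=\alpha^4L\,\Sigma_L,\qquad \Sigma_L=\sum_{m=1}^L c_m m^{2H},\tag{1.2}$$
where $-c_m$ is the correlation between layers at distance $m$.

We prove that these parameters determine the limit. The critical scale is
$$\alpha_*=\min\big\{(N/L)^{1/2},(L\Sigma_L)^{-1/4}\big\},\qquad L\Sigma_L\asymp\begin{cases}L,&H<1/4,\\ L\log L,&H=1/4,\\ L^{4H},&H>1/4.\end{cases}\tag{1.3}$$
Suppose that $H\le1/4$, $N\to\infty$ and $(\lambda_L,\mu_L)\to(\lambda,\mu)$. For a single input, Theorem 4.1 shows that a typical neuron follows the McKean–Vlasov equation
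$$dy_t=-\tfrac\lambda2\,\varphi(y_t)\varphi'(y_t)\,dt+\big(\mu\,\mathbb E[\varphi(y_t)^2]\,\mathbb E[\varphi'(y_t)^2]\big)^{1/2}dB_t .$$
The noise survives although the rescaled partial sums of the weights tend to zero. Theorem 4.2 treats narrow networks, and Theorem 5.1 treats $H>1/4$.

Several ingredients have precedents in fixed dimension. The threshold $1/4$ for fractional Lévy area goes back to [5]. Below it, the rescaled area becomes Brownian [17], and Hairer [6] proved that suitably rescaled equations driven by mollified noise converge to diffusions along Lie brackets. The Euler scheme is known to diverge for $H<1/2$ (see [13]), and second-order sums are known to create drifts in recursions [9]. Theorem 4.2 at fixed $N$ is a result of this last kind. These works do not cover the joint limit. In (1.1) the noise is visible only when the dimension grows polynomially with $L$, and a coordinatewise activation has no dimension-free higher derivatives in the normalised Euclidean norm.

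Goursat equations for network covariances appear in [15] for regular drivers, and the rough signature kernel equation is studied in [4]. Our estimates use Gaussian conditioning [1, 3] and the separation of conditional means familiar from stochastic sewing [10].

### 1.1. Outline

Sec. 2 fixes the setting. Sec. 3 gives an expansion of the network with estimates that are uniform in the width. Sec. 4 presents the limits for $H\le1/4$ and for narrow networks. Sec. 5 completes the picture, Sec. 6 works out an example, and Sec. 7 concludes. The proofs are in Appendices A and B.

## 2. Main definitions

Fix $H\in(0,1/2)$ and a number $n$ of inputs. The activation $\varphi\in C^2(\mathbb R)$ is non-constant and non-zero almost everywhere, and $\varphi,\varphi',\varphi''$ are bounded. Examples are $\tanh$, erf and the logistic function. Functions act entrywise, $\odot$ is the entrywise product, and $\psi=\varphi\varphi'$.

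**Definition 2.1 (Fractional initialisation).** The state $h_k\in\mathbb R^{N\times n}$ has one column $h_k^a$ per input and solves (1.1). The rows of $h_0$ are i.i.d. $\mathcal N(0,Q)$, with $Q$ positive definite. Independently of $h_0$, the $N^2$ sequences $(V_k^{ij})_k$ are independent centred Gaussian sequences with
$$\mathbb E V_k^{ij}V_l^{ij}=\rho(k-l)/N,\qquad \rho(m)=\tfrac12\big(|m+1|^{2H}-2|m|^{2H}+|m-1|^{2H}\big).$$

For $m\ge1$ we have
$$c_m:=-\rho(m)>0,\qquad c_m\sim H(1-2H)m^{2H-2},\qquad T_m:=\sum_{j\ge m}c_j\asymp m^{2H-1},\qquad T_1=\tfrac12 .$$
Since $T_1=1/2$, finitely supported sequences indexed by $\mathbb Z$ satisfy, for any bilinear pairing,
$$\sum_{k,l}\rho(k-l)\langle u_k,v_l\rangle=\sum_{k<l}c_{l-k}\langle u_k-u_l,v_k-v_l\rangle.\tag{2.1}$$
We call a pair $k<l$ an *edge*, with *lag* $l-k$ and *weight* $c_{l-k}$. By (2.1), the edges with exactly one endpoint in an interval of $r$ integers have total weight $r^{2H}$.

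For matrices with $N$ rows, put $\langle U,U'\rangle=U^\top U'/N$ and $\|U\|^2=\operatorname{tr}\langle U,U\rangle$. On $\mathbb R^n$ and $\mathbb R^{n\times n}$ we use the Euclidean norm $|\cdot|$. We write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm of either quantity. Set $h_k=h_0$ for $k<0$, $k^+=\max(k,0)$, and
$$\varphi_k=\varphi(h_k),\qquad \Gamma_{kl}=\langle\varphi_k,\varphi_l\rangle,\qquad \Gamma'_k=\langle\varphi'(h_k),\varphi'(h_k)\rangle .$$

Both $N$ and $\alpha$ depend on $L$, and $L\to\infty$. Unless stated otherwise, $\lambda_L$ and $\mu_L$ are bounded. Constants in $\lesssim$ and $O(\cdot)$ are independent of $N$, $L$ and the layer indices. Define
$$\omega_r=\alpha r^H,\qquad \sigma=\mu_L^{1/4},\qquad \bar H=\max(H,\tfrac14),\qquad b=\tfrac12-\bar H .$$
From (1.2), for $1\le r\le 2L$,
$$\omega_r\lesssim\sigma(r/L)^{\bar H},\qquad \omega_r(L/r)^{1/4}\lesssim\min(1,\sqrt N L^{-b}),\qquad \alpha^2L\,(rc_r+T_r)\lesssim\sigma^2(L/r)^{1/2}.\tag{2.2}$$

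We use two standard facts. First, Hilbert-valued martingale differences satisfy Burkholder's inequality $\|\sum d_j\|_p\le C_p(\sum\|d_j\|_p^2)^{1/2}$ for $p\ge2$. Second, an $N\times J$ standard Gaussian matrix has operator norm above $\sqrt N+\sqrt J+x$ with probability at most $e^{-x^2/2}$ (see [18]).

## 3. A step-2 expansion for the residual recursion

### 3.1. The second level of the weights

This subsection is motivation and is not used in the proofs. Let $\xi_k$ be unit vectors with Gram matrix $\rho(k-l)$. For $\varphi=\mathrm{id}$ and infinite width, the covariance between layers solves
$$f_{k+1,l+1}-f_{k+1,l}-f_{k,l+1}+f_{k,l}=\alpha^2\langle\xi_k,\xi_l\rangle f_{k,l}.$$
This is a discrete form of the Goursat equation of [16]. In the step-2 system of [12], the coefficient of $f$ is the sum of a level-one and a level-two inner product. Here, by (2.1),
$$\Big|\alpha\sum_{k<L}\xi_k\Big|^2=\omega_L^2,\qquad \Big|\alpha^2\sum_{k<l<L}\xi_k\otimes\xi_l\Big|^2=\alpha^4\sum_{m<L}(L-m)c_mm^{2H}+O(\omega_L^4),$$
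with indices starting at $0$. For $H\le1/4$, the first quantity vanishes and the second is asymptotic to $\mu_L$. At finite width the second level also has a mean:
$$\mathbb E\,\alpha^2\sum_{k<l<L}V_lV_k=-\tfrac12\lambda_L(1-L^{2H-1})I .$$
The expansion below has a first-level term and a remainder of Brownian size that carries both $\lambda_L$ and $\mu_L$.

### 3.2. Finite width

Let $N\ge n$. We realise the weights as
$$V_k=\sum_{l>k}\sqrt{c_{l-k}}\,G_{kl}-\sum_{j<k}\sqrt{c_{k-j}}\,G_{jk},$$
where the $G_{kl}$ are independent $N\times N$ matrices with i.i.d. $\mathcal N(0,1/N)$ entries. Each $G_{kl}$ is used in at most two layers, which makes conditioning explicit.

Choose measurable polar decompositions $\varphi_k=O_kR_k$, with $R_k=\Gamma_{kk}^{1/2}$ and $\langle O_k,O_k\rangle=I$. Let $P_k=O_kO_k^\top/N$. We construct recursively
$$G_{kl}=Z_{kl}O_k^\top/N+G'_{kl}(I-P_k).$$
Here the $Z_{kl}$ are standard Gaussian $N\times n$ matrices, the $G'_{kl}$ have i.i.d. $\mathcal N(0,1/N)$ entries, and all of these and $h_0$ are independent. Define
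$$\mathcal G_k=\sigma\big(h_0;\ Z_{ij},G'_{ij}:\ i<k\big).$$
Then $h_k$ is $\mathcal G_k$-measurable. Given $\mathcal G_k$, the matrices $(G_{kl})_{l>k}$ are independent with the required law. By induction, the construction has the law of Definition 2.1, and $(G_{ij})_{i\ge k}$ is independent of $\mathcal G_k$.

Put $A_{kl}=\langle O_k,\varphi_l-\varphi_k\rangle$, so that $|A_{kl}|\le\|\varphi_l-\varphi_k\|$. Then
$$G_{kl}\varphi_k=Z_{kl}R_k,\qquad G_{kl}\varphi_l=Z_{kl}(R_k+A_{kl})+G'_{kl}(I-P_k)\varphi_l.\tag{3.1}$$

Fix $\kappa>0$, on which constants may depend. Let $\tau$ be the first $k\ge0$ with $\Gamma_{kk}\not\succeq\kappa I$, capped at $L$. Let $M$ be the power of two in $[L^{b/24},2L^{b/24})$. Set
$$\tilde A_{kl}=A_{kl}1_{k^+<\tau}\ \text{ if } l-k<M,\qquad \tilde A_{kl}=A_{kl}1_{l<\tau}\ \text{ otherwise}.$$
For an interval $\mathcal I=[s,t)\subset[0,L)$ and an array $F$ of $n\times n$ matrices, define
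$$X_{st}=\alpha\sum_{k<l}\sqrt{c_{l-k}}\,(1_{k\in \mathcal I}-1_{l\in \mathcal I})Z_{kl}R_k,\qquad \mathcal A_{st}[F]=\alpha\sum_{l\in \mathcal I}\sum_{k<l}\sqrt{c_{l-k}}\,Z_{kl}F_{kl},$$
$$\mathcal B_{st}=\alpha\sum_{l\in \mathcal I}1_{l<\tau}\sum_{k<l}\sqrt{c_{l-k}}\,G'_{kl}(I-P_k)\varphi_l,\qquad \mathcal R_{st}=-\mathcal A_{st}[\tilde A]-\mathcal B_{st}.$$
By (3.1),
$$h_t-h_s=X_{st}+\mathcal R_{st}\qquad\text{on }\{t\le\tau\}.\tag{3.2}$$

The terms $X$ and $\mathcal B$ are martingale sums. The difficulty lies in $\mathcal A$, because $A_{kl}$ depends on $Z_{kl}$. We split $\mathcal A$ according to the lag:

- $\mathcal A^{\rm sh}$ contains the lags below $M$;
- $\mathcal A^m$ contains the lags in $[m,2m)$, for each power of two $m\in[M,L]$;
- $\mathcal A^\infty$ contains the remaining lags, all of which exceed $L$.

The following estimate is proved in Appendix A.

**Proposition 3.1.** There is $\epsilon=\epsilon(H)>0$ such that, for each $p\ge2$ and all large $L$,
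$$\|X_{st}\|_p\lesssim\omega_{t-s},\qquad\|\mathcal R_{st}\|_p\lesssim\sqrt{(t-s)/L}.$$
Moreover,
$$\|\mathcal B_{0t}\|_p+\|\mathcal A^\infty_{0t}[\tilde A]\|_p\lesssim\sigma,\qquad \|\mathcal A^m_{0t}[\tilde A]\|_p\lesssim\sigma(m/L)^{1/20}+L^{-\epsilon},$$
$$\Big\|\Big(\mathcal A^{\rm sh}_{0t}[\tilde A]-\frac{\lambda_L}{2L}\sum_{0\le k<t}\psi(h_k)\Big)1_{t\le\tau}\Big\|_p\lesssim L^{-\epsilon}.$$

Both $X$ and $\mathcal R$ are additive in the interval. Kolmogorov's criterion therefore shows that, for each $\beta<\bar H$,
$$\max_{0\le s<t\le\tau}\frac{\|h_t-h_s\|}{((t-s)/L)^\beta}\quad\text{is tight.}\tag{3.3}$$

Once the drift is removed, the neurons look like independent Gaussians. Define
$$g^L_t=h_t-h_0+\frac{\lambda_L}{2L}\sum_{0\le k<t}\psi(h_k),\qquad C^L_{st}=\alpha^2\sum_{0\le k<s}\ \sum_{0\le l<t}\rho(k-l)\Gamma_{kl}.$$

**Proposition 3.2.** Let $N\to\infty$. Fix $\theta_0,\dots,\theta_q\in\mathbb R^n$ and $u_1,\dots,u_q\in[0,1]$. Put $t_j=\lfloor u_jL\rfloor$ and
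$$\mathcal Y=\sum_{j\ge1}g^L_{t_j}\theta_j,\qquad v_L=\sum_{j,j'\ge1}\theta_j^\top C^L_{t_jt_{j'}}\theta_{j'}.$$
After multiplication by $1_{\max_jt_j\le\tau}$, both $\|\mathcal Y\|-\sqrt{v_L}$ and
$$\frac1N\sum_{i=1}^Ne^{\mathrm i(h_0\theta_0+\mathcal Y)_i}-e^{-(\theta_0^\top Q\theta_0+v_L)/2}$$
tend to zero in probability.

The proof is in Appendix B.1.

## 4. Main result

All the limits solve an equation in $\mathbb R^n$ of the form
$$y_t=y_0-\frac\lambda2\int_0^t\psi(y_u)\,du+g_t,\qquad y_0\sim\mathcal N(0,Q).\tag{4.1}$$
Here $g$ is a centred Gaussian process independent of $y_0$, and its covariance $C(s,t)=\mathbb Eg_sg_t^\top$ is determined by the law of $y$. For $H\le1/4$ we require
$$C(s,t)=\mu\int_0^{s\wedge t}\mathbb E[\varphi(y_u)\varphi(y_u)^\top]\odot\mathbb E[\varphi'(y_u)\varphi'(y_u)^\top]\,du.\tag{4.2}$$
Solutions are always taken to be $1/4$-Hölder in mean square.

We say that *the network converges to $y$* if, for all $u_1,\dots,u_q\in[0,1]$, the empirical law of the $N$ rows of $(h_{\lfloor u_1L\rfloor},\dots,h_{\lfloor u_qL\rfloor})$ converges in probability, in the 2-Wasserstein distance, to the law of $(y_{u_1},\dots,y_{u_q})$. This implies convergence of the covariance kernel $\langle h_{\lfloor sL\rfloor},h_{\lfloor tL\rfloor}\rangle$.

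**Theorem 4.1.** Let $0<H\le1/4$, $N\to\infty$ and $(\lambda_L,\mu_L)\to(\lambda,\mu)\in[0,\infty)^2$. Then (4.1)–(4.2) has a solution $y$ on $[0,1]$, unique in law, and the network converges to $y$.

**Remark.** If $\lambda=0$, then $y_t$ is Gaussian and its covariance solves
$$\dot Q_t=\mu\;\mathbb E[\varphi(z)\varphi(z)^\top]\odot\mathbb E[\varphi'(z)\varphi'(z)^\top],\qquad z\sim\mathcal N(0,Q_t).\tag{4.3}$$
For $H<1/4$ and $\alpha\asymp L^{-1/4}$, we have $\lambda=0$ exactly when $N\gg\sqrt L$. The corresponding equation for independent layers [7, 15] does not have the factor involving $\varphi'$.

When $\mu=0$ the convergence is pathwise, and the width need not grow.

**Theorem 4.2.** Let $0<H<1/2$, $\lambda_L\to\lambda$ and $\mu_L\to0$, with any widths $N\ge1$. Let $\Phi_t$ be the flow of $\dot y=-\frac\lambda2\psi(y)$, applied entrywise. Then
$$\max_{0\le k\le L}\|h_k-\Phi_{k/L}(h_0)\|\to0\quad\text{in probability.}$$

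Thus each neuron of a narrow network follows the gradient flow of $\lambda\varphi^2/4$, whatever the realisation of the weights. Both theorems are proved in Appendix B.

## 5. The general case

For $H>1/4$ the first level does not vanish, and $\mu_L\to\mu$ is equivalent to
$$\omega_L^2\to\nu:=\Big(\frac{(4H-1)\mu}{H(1-2H)}\Big)^{1/2}.$$
Write $f^s_u=\varphi(y_u)1_{[0,s)}(u)$ for $u\in\mathbb R$. We replace (4.2) by
$$C(s,t)=\nu H(1-2H)\iint_{u<v}\frac{\mathbb E[(f^s_u-f^s_v)(f^t_u-f^t_v)^\top]}{(v-u)^{2-2H}}\,du\,dv.\tag{5.1}$$
The integral converges because $y$ is $1/4$-Hölder. It is the continuous form of (2.1), and it gives a meaning to the nonlinear Goursat equation whose coefficient is the singular covariance of fractional noise.

**Theorem 5.1.** Let $1/4<H<1/2$, $N\to\infty$ and $(\lambda_L,\mu_L)\to(\lambda,\mu)\in[0,\infty)^2$. Then (4.1) with covariance (5.1) has a solution $y$ on $[0,1]$, unique in law, and the network converges to $y$.

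The three theorems together identify the critical scale.

**Corollary 5.2.** Let $0<H<1/2$, let the widths be arbitrary, and let $\alpha_*$ be as in (1.3). Write $D_t=\max_{k\le t}\|h_k-h_0\|$.

1. If $\alpha/\alpha_*\to0$, then $D_L\to0$ in probability.
2. If $\alpha\asymp\alpha_*$, then $D_L$ is tight, and no subsequence tends to zero in probability.
3. If $\alpha/\alpha_*\to\infty$ and $\alpha\to0$, then the conclusion of part 2 holds for $D_{L'}$ with some $L'=o(L)$. Hence the state moves by order one within a vanishing fraction of the layers.

## 6. Illustration

Take $N\asymp L^\gamma$ with $\gamma>0$, and $\alpha=\alpha_*$. The crossover occurs at $\gamma_*=\min(1/2,1-2H)$.

| Regime | Order of $\alpha_*$ | Limit |
|---|---|---|
| $\gamma<\gamma_*$ | $L^{-(1-\gamma)/2}$ | gradient flow |
| $\gamma>\gamma_*$, $H<1/4$ | $L^{-1/4}$ | Gaussian, (4.3) |
| $\gamma>\gamma_*$, $H=1/4$ | $(L\log L)^{-1/4}$ | Gaussian, (4.3) |
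| $\gamma>\gamma_*$, $H>1/4$ | $L^{-H}$ | Gaussian, (5.1) |

When the two terms in (1.3) are comparable, the drift and the noise are both present.

For $\varphi=\sin$, one input and $H\le1/4$, the two extreme regimes can be solved explicitly. Sending the depth to infinity first gives $(\lambda,\mu)=(1,0)$ and
$$\tan y_t=e^{-t/2}\tan y_0 .$$
Each neuron moves towards the nearest multiple of $\pi$. Sending the width to infinity first gives $(\lambda,\mu)=(0,1)$. The neurons are then Gaussian, with a growing variance determined by
$$e^{4Q_t}-1=e^{t}\,(e^{4Q_0}-1).$$

## 7. Conclusion and future directions

We have determined the critical scale and the joint limit of (1.1) for all $H<1/2$. The mean and the size of the second level of the weights decide which regime occurs.

Our results concern the forward pass at initialisation. They give no convergence rates, and above the critical scale they do not assert blow-up. Boundedness and smoothness of $\varphi$ are used in the remainder estimates, so ReLU is not covered. Extensions to ReLU, to blocks with two weight matrices and to training remain open.

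## Appendix A. Remainder estimates

We prove Proposition 3.1. Fix $p\ge2$ and write
$$[Y]=\max_{0\le s<t\le L}\|Y_{st}\|_p\sqrt{L/(t-s)},\qquad K=1+[\mathcal R].$$
For each $N$ and $L$, $K$ is finite. We will show that $K\lesssim K^{3/4}+o(1)K$.

### A.1. Local estimates

Group the edges in $X_{st}$ by their left endpoint. This gives conditionally Gaussian $\mathcal G$-martingale differences, so $\|X_{st}\|_q\lesssim\omega_{t-s}$ for every $q$.

Let $f$ be a bounded Lipschitz function applied to the rows of $h$. By (3.2), (2.2) and $\min(1,x)\le\sqrt x$,
$$\|(f(h_l)-f(h_k))1_{l\le\tau}\|_{2p}\lesssim K^{1/2}((l-k)/L)^{1/4}.\tag{A.1}$$
This applies in particular to $\delta_{kl}:=(\varphi_l-\varphi_k)1_{l\le\tau}$. The component of $\delta_{kl}$ along $\varphi_k$ is much smaller.

**Lemma A.1.** If $0<l-k\le r\le L$, then $\|\langle\varphi_k,\delta_{kl}\rangle\|_p\lesssim K\sqrt{r/L}\,\log(2L/r)$.

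*Proof.* We may assume that $k\ge0$ and $r=l-k$. Fix columns $a,a'$ and put $f(h)=\varphi(h^a)\odot\varphi'(h^{a'})$. On $\{l\le\tau\}$, Taylor's formula gives
$$\langle\varphi^a_k,\delta^{a'}_{kl}\rangle=\langle f(h_k),X^{a'}_{kl}\rangle+O(\|X_{kl}\|^2+\|\mathcal R_{kl}\|).$$
The error has $L^p$ norm $O(K\sqrt{r/L})$.

Split $X_{kl}^{a'}$ into pieces $X^{(m)}$, $m=r,2r,4r,\dots$, according to the left endpoint of the edge. For $m=r$, take the endpoints $\ge k-r$. For $m>r$, take those in $[k-m,k-m/2)$. Stop at the first $m\ge L$, and put all remaining edges in that piece.

The edges of $X^{(m)}$ have total weight $O(rm^{2H-1})$, so $\|X^{(m)}\|_{2p}\lesssim\omega_m\sqrt{r/m}$. The vector $f(h_{k-m})$ is known before any of these edges is revealed. Hence
$$\|\langle f(h_{k-m}),X^{(m)}\rangle\|_p\lesssim N^{-1/2}\omega_m\sqrt{r/m}\le\alpha\sqrt{r/N}\lesssim\sqrt{r/L}.$$
By (A.1), replacing $f(h_{k-m})$ with $f(h_k)$ on $\{l\le\tau\}$ costs at most a constant times
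$$K^{1/2}(m/L)^{1/4}\omega_m\sqrt{r/m}\lesssim K\sqrt{r/L}.$$
There are $O(\log(2L/r))$ pieces. ∎

We also need a bound that does not involve $\tau$. All moments of $\|V_k\|_{\rm op}$ are bounded, so $\|h_l-h_k\|_q\lesssim\alpha(l-k)$. Let $k\ge0$, $W\ge 1$ and $0\le k-u\le W$. Let $v,v'\in\mathbb R^N$ be random vectors with bounded entries and $\|v-v'\|_q\lesssim W\alpha$ for every $q$. Taylor's formula gives, in every $L^q$,
$$\langle v,\varphi^a_{k+1}-\varphi^a_k\rangle=\alpha\langle v'\odot\varphi'(h_u^a),V_k\varphi_u^a\rangle+O(W\alpha^2).\tag{A.2}$$

### A.2. Short lags

For $0<l-k<M$, let $\Xi_{kl}=\alpha\sqrt{c_{l-k}}Z_{kl}\tilde A_{kl}$.

*Size.* Put $W=\lceil L^{1/8}\rceil$ and $u=k-W$. For $k^+\le j<l$, the part of $V_j$ formed by edges with left endpoint below $u$ has operator norm $O(T_W^{1/2})=O(L^{-b/8})$ in every $L^q$. The rest of $V_j$ is independent of $\mathcal G_u$, so its bilinear form on bounded $\mathcal G_u$-measurable vectors is $O(N^{-1/2})$.

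Apply (A.2) at each step $j$, with $v=\varphi_k^{a'}$ and $v'=\varphi_u^{a'}$. On $\{k^+<\tau\}$ we have $A_{kl}=R_k^{-1}\langle\varphi_k,\varphi_l-\varphi_k\rangle$. Therefore
$$\|\tilde A_{kl}\|_{2p}\lesssim M\alpha(L^{-b/8}+N^{-1/2}),\qquad\|\Xi_{kl}\|_p\lesssim ML^{-1/2-b/8}.$$
The second bound uses $\alpha^2\lesssim L^{-1/2}$ and $\alpha^2N^{-1/2}\lesssim L^{-3/4}$.

*Centred part.* The variable $\Xi_{kl}$ is $\mathcal G_l$-measurable. If the lag and the residue of $l$ modulo $M$ are fixed, the variables $\Xi_{kl}-\mathbb E[\Xi_{kl}|\mathcal G_k]$ are martingale differences. Their total contribution to $[\mathcal A^{\rm sh}[\tilde A]]$ is therefore $O(M^{5/2}L^{-b/8})=O(L^{-b/48})$.

*Conditional mean.* The matrix $G'_{kl}$ is independent of $\mathcal G_k\vee\sigma(h_l)$. So (3.1) gives
$$\mathbb E[Z_{kl}A_{kl}|\mathcal G_k]=\mathbb E[G_{kl}\varphi_l|\mathcal G_k].$$
This is zero for $k<0$. For $k\ge0$, the state $h_l$ depends on $G_{kl}$ only through $V_k$. Gaussian integration by parts yields
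$$\mathbb E[G_{kl}\varphi^a_l|\mathcal G_k]=\frac{\alpha\sqrt{c_{l-k}}}N\,\mathbb E\big[\mathcal J^\top(\varphi'(h_l^a)\odot\varphi_k^a)\,\big|\,\mathcal G_k\big],\qquad \mathcal J=\frac{\partial h_l^a}{\partial h_{k+1}^a}.$$
We have $\|\mathcal J-I\|_{\rm op}\le\exp(C\alpha\sum_{k<j<l}\|V_j\|_{\rm op})-1$, which is $O(M\alpha)$ in every $L^q$. Thus
$$\mathbb E[\Xi_{kl}|\mathcal G_k]=\frac{\lambda_L}L\,c_{l-k}1_{0\le k<\tau}\big(\psi(h_k)+O(M\alpha)\big).$$
Finally, $\sum_{j<M}c_j=\frac12-T_M$. Summing proves the last estimate of Proposition 3.1, with error $O(L^{-b/48}+T_M+M\alpha+M/L)$. It also gives
$$[\mathcal A^{\rm sh}[\tilde A]]\lesssim1.\tag{A.3}$$

### A.3. Long lags

Put $Y_{kl}=\sum_{j\ge l}\sqrt{c_{j-k}}Z_{kj}$ for $k<l$, and define a second filtration
$$\mathcal F_l=\sigma\big(h_0;\ Z_{kj},G'_{kj}:k<j<l;\ Y_{kl}:k<l\big).$$
The state $h_l$ is $\mathcal F_l$-measurable, by induction from
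$$h_{l+1}=h_l+\alpha Y_{l,l+1}R_l-\alpha\sum_{k<l}\sqrt{c_{l-k}}\,G_{kl}\varphi_l .$$
Gaussian regression on $Y_{kl}$ gives
$$\sqrt{c_{l-k}}Z_{kl}=w_{l-k}\zeta_{kl}+U_{kl},\qquad\zeta_{kl}=\frac{Y_{kl}}{\sqrt{T_{l-k}}},\qquad w_j=\frac{c_j}{\sqrt{T_j}}\asymp j^{H-3/2}.\tag{A.4}$$
For fixed $l$, the $\zeta_{kl}$ are independent standard Gaussian matrices. The matrices $U_{kl}$ and $G'_{kl}$, $k<l$, are independent of each other and of $\mathcal F_l$, and they are $\mathcal F_{l+1}$-measurable. The entries of $U_{kl}$ have variance at most $c_{l-k}$.

Call an array $F$ *admissible* if it is bounded by a constant and each $F_{kl}$ is $\mathcal F_l$-measurable. Fix a power of two $m\in[M,L]$. For powers of two $r<m$, put $k_j=l-2m+1+2rj$ and
$$d_r[F]=\max_l\Big\|\Big(\frac{2r}m\sum_{0\le j<m/2r}|F_{k_j+r,l}-F_{k_j,l}|^2\Big)^{1/2}\Big\|_p .$$
Let $d_m[F]$ be the maximum of $\|F_{kl}\|_p$ over the lags in $[m,2m)$.

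**Lemma A.2.** For admissible $F$, with sums over powers of two $r\le m$,
$$[\mathcal A^m[F]]\lesssim\omega_m\sqrt{L/m}\sum_rd_r[F]^{3/4}+\sqrt L\,m^{H-1/2}\sum_rr^{-1/2}d_r[F].$$

*Proof.* Insert (A.4). The terms containing $U$ form an $\mathcal F$-martingale. Their sum over $[s,t)$ has norm $O(\omega_m\sqrt{(t-s)/m}\,d_m)$, which is covered by the first term.

It remains to bound $\alpha\sum_{s\le l<t}S_l$, where
$$S_l=\sum_{k_0\le k<k_0+m}w_{l-k}\zeta_{kl}F_{kl},\qquad k_0=l-2m+1 .$$
The binary expansion of $k-k_0$ gives
$$F_{kl}=F_{k_0l}+\sum_{r<m}\sum_j1_{k\in[k_j+r,\,k_j+2r)}(F_{k_j+r,l}-F_{k_j,l}).$$
Accordingly $S_l=\sum_{r\le m}S_{l,r}$, where the level $r=m$ comes from $F_{k_0l}$. Each level has the form
$$S_{l,r}=\sum_{j<J}\eta_j\Delta_j,\qquad J=\max(1,m/2r).$$
The $\eta_j$ are independent Gaussian matrices, independent of $\mathcal F_{k_0}$, each with i.i.d. entries of variance $O(rm^{2H-3})$. The root mean square $D$ of the $|\Delta_j|$ is bounded, and $\|D\|_p\le d_r$.

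The operator norm bound for the matrix $(\eta_0,\dots,\eta_{J-1})$ gives
$$\|S_{l,r}\|\lesssim m^{H-1}\big(\chi+\sqrt{m/(rN)}\big)D,$$
where all moments of $\chi$ are bounded. Since $D\lesssim D^{3/4}$, Hölder's inequality yields
$$\|S_{l,r}\|_p\lesssim m^{H-1}d_r^{3/4}+e_r,\qquad e_r:=m^{H-1/2}(rN)^{-1/2}d_r.$$

If $\zeta$ is a standard Gaussian $N\times n$ matrix independent of $\mathcal F$, Bessel's inequality gives, for any square-integrable $\Delta$,
$$\|\mathbb E[\zeta\Delta|\mathcal F]\|^2\le\frac nN\,\mathbb E[|\Delta|^2|\mathcal F].$$
Apply this to each $\eta_j\Delta_j$ and use Cauchy–Schwarz in $j$. We obtain $\|\mathbb E[S_{l,r}|\mathcal F_{k_0}]\|_p\lesssim e_r$.

The variables $S_{l,r}-\mathbb E[S_{l,r}|\mathcal F_{k_0}]$ are martingale differences along each residue class of $l$ modulo $2m$. Hence
$$\Big\|\sum_{s\le l<t}S_{l,r}\Big\|_p\lesssim\sqrt{m(t-s)}\,\big(m^{H-1}d_r^{3/4}+e_r\big)+(t-s)e_r.$$
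Multiply by $\alpha$, and use $m\le L$, $t-s\le L$ and $\alpha\sqrt{L/N}\lesssim1$. ∎

**Lemma A.3.** For $F=\tilde A$ and some $\epsilon=\epsilon(H)>0$,
$$d_r\lesssim K(r/L)^{1/5}(m/L)^{1/5},\qquad \sqrt L\,m^{H-1/2}\sum_rr^{-1/2}d_r\lesssim KL^{-\epsilon}.$$

*Proof.* On $\{l<\tau\}$, the matrix $A_{kl}=\Gamma_{kk}^{-1/2}(\Gamma_{kl}-\Gamma_{kk})$ is a Lipschitz function of $(\Gamma_{kk},\Gamma_{kl})$. For $k<k'$ with both lags in $[m,2m)$, this gives
$$|\tilde A_{k'l}-\tilde A_{kl}|\lesssim|\langle\varphi_k,\delta_{kk'}\rangle|+\|\delta_{kk'}\|^2+|\langle\delta_{kk'},\delta_{kl}\rangle|.\tag{A.5}$$
Negative indices may be replaced by $0$. The last term is $O(\|\mathcal R_{kk'}\|+\|X_{kk'}\|\|\delta_{kl}\|)$. Lemma A.1 and (A.1) give
$$d_r\lesssim K\big(\sqrt{r/L}\log(2L/r)+\omega_r(m/L)^{1/4}\big).$$
For $r=m$ this follows directly from Lemma A.1. By (2.2) we obtain the first claim, and also
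$$\sqrt L\,m^{H-1/2}r^{-1/2}d_r\lesssim Kr^{-b}\log L.\tag{A.6}$$

For small $r$ we must improve the last term of (A.5), taking $k'=k+1$. It vanishes for $k<0$. Cut the remaining range of $k$ into $O(m/W)$ windows of length at most $W=\lceil M^{b/2}\rceil$. For one window, starting at $u$, let
$$\Theta=\sup_{\sum z_k^2=1}\Big\|\sum_kz_kV_k\Big\|_{\rm op}.$$
Each matrix in this supremum has i.i.d. entries of variance at most $2/N$, because $\sum_j|\rho(j)|=2$. A union bound over a $1/2$-net of size at most $5^W$ gives $\|\Theta\|_{2p}\lesssim1+\sqrt{W/N}$. For all vectors $x,x'$, including random ones,
$$\sum_k\langle x,V_kx'\rangle^2\le\Theta^2\|x\|^2\|x'\|^2 .$$

Apply (A.2) with $v=\delta_{kl}^{a'}$ and $v'=\delta_{ul}^{a'}$, and then (A.1). Together with (A.5), this shows that the root mean square over $k$ of $|\tilde A_{k+1,l}-\tilde A_{kl}|$ has $L^p$ norm at most a constant times
$$d^*:=K\Big(\frac{W\log L}{\sqrt L}+\alpha(W^{-1/2}+N^{-1/2})(m/L)^{1/4}\Big).$$
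For $r<m$, Cauchy–Schwarz gives $d_r\lesssim rd^*$. By (2.2),
$$\sqrt L\,m^{H-1/2}r^{-1/2}d_r\lesssim K\sqrt r\,\big(WM^{-b}\log L+W^{-1/2}+L^{-b}\big)\lesssim K\sqrt{r/W}\,\log L.$$
Use this bound for $r\le\sqrt W$ and (A.6) for larger $r$. Since $W$ is a positive power of $L$, the second claim follows. ∎

### A.4. Global estimate

Lemmas A.2 and A.3 give
$$[\mathcal A^m[\tilde A]]\lesssim\sigma K^{3/4}(m/L)^{1/20}+KL^{-\epsilon}.\tag{A.7}$$

In $\mathcal A^\infty$, all left endpoints are negative. Let $F$ be admissible and constant in $k$ on these edges, as $\tilde A$ is. Insert (A.4). Bound the $U$ terms as a martingale, and the $\zeta$ terms by the triangle inequality in $l$. Since $\sum_{j>L}w_j^2\lesssim L^{2H-2}$, Hölder's inequality gives as before
$$[\mathcal A^\infty[F]]\lesssim\omega_L\max\|F_{kl}\|_p^{3/4}\lesssim\sigma,\tag{A.8}$$
where the maximum is over these edges.

The process $\mathcal B$ is an $\mathcal F$-martingale, and $\|(I-P_k)\varphi_l\|\le\|\varphi_l-\varphi_k\|$. For $r=l-k\le L$ we have $\|\delta_{kl}\|_p\lesssim\omega_r+(K\sqrt{r/L})^{3/4}$. By (2.2),
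$$[\mathcal B]^2\lesssim\alpha^2L\sum_{r\le L}c_r\big(\omega_r^2+K^{3/2}(r/L)^{3/4}\big)+\alpha^2LT_L\lesssim\mu_L+\sigma^2K^{3/2}.\tag{A.9}$$

Combining (A.3) and (A.7)–(A.9), we obtain
$$K\lesssim K^{3/4}+KL^{-\epsilon}\log L .$$
Thus $K\lesssim1$ for large $L$. Substituting this in (A.7) and (A.9) completes the proof of Proposition 3.1. ∎

## Appendix B. Main results

### B.1. Proof of Proposition 3.2

*Reduction to finitely many parameters.* Fix a small $\varepsilon>0$. Let $\bar k$ be $k^+$ rounded down to a multiple of $\lceil\varepsilon L\rceil$. Let $m_0$ be the power of two in $[\varepsilon^{1/4}L,2\varepsilon^{1/4}L)$. With the convention $A_{kk}=0$, set
$$\hat A_{kl}=A_{\bar k\bar l}\,1_{l-k\ge m_0},\qquad F_{kl}=(A_{kl}-\hat A_{kl})1_{l<\tau}.$$
The array $F$ is admissible. For lags at least $m_0$, (A.1) gives $\|F_{kl}\|_p\lesssim\varepsilon^{1/4}$.

For $m\ge m_0$, only $O(m/\varepsilon L)$ of the pairs in the definition of $d_r$ straddle a grid point. Hence
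$$d_r[F]\lesssim d_r[\tilde A]+\sqrt{r/(\varepsilon L)},\qquad d_r[F]\lesssim\min\big(\varepsilon^{1/4},(r/\varepsilon L)^{1/5}\big).$$
Use the second bound in the first sum of Lemma A.2, and the first bound in the second sum. The scales $m\ge m_0$ then contribute $O(\varepsilon^{1/8}\log(1/\varepsilon))+o(1)$ to $\mathcal A_{0t}[F]$. By (A.8), $\mathcal A^\infty[F]$ contributes $O(\varepsilon^{3/16})$. Proposition 3.1 handles the lags below $m_0$. Altogether,
$$\lim_{\varepsilon\to0}\limsup_L\max_t\big\|\big(g_t^L-X_{0t}+\mathcal B_{0t}+\mathcal A_{0t}[\hat A]\big)1_{t\le\tau}\big\|_2=0.\tag{B.1}$$

For lags $r<m_0$, Lemma A.1 gives $\mathbb E|F_{kl}|^2\lesssim(r/L)^{4/5}$. So (2.2) also yields
$$\mathbb E\,\alpha^2\sum_{0\le l<L}\sum_{k<l}c_{l-k}|F_{kl}|^2\lesssim\varepsilon^{3/40}+\varepsilon^{3/8}.\tag{B.2}$$

*Deterministic parameters.* The array $\hat A$ is described by its values on the grid. These range over a bounded subset of a Euclidean space whose dimension is bounded in terms of $\varepsilon$ and $n$. For a deterministic array $B$ of this form, let
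$$\mathcal M[B]=\sum_{j\ge1}\big(X_{0t_j}-\mathcal B_{0t_j}-\mathcal A_{0t_j}[B]\big)\theta_j\in\mathbb R^N.$$
Given $h_0$, reveal first all $Z_{kl}$ with $k<0$. At step $k\ge0$, reveal $(Z_{kl})_{l>k}$ and $(G'_{jk})_{j<k}$. Then $\mathcal M[B]$ is the terminal value of a martingale whose increments are conditionally $\mathcal N(0,v_kI_N)$, with $v_k$ predictable. The total $v[B]=\sum_kv_k$ has bounded expectation, by Proposition 3.1 and because $\alpha^2LT_{m_0}\le C_\varepsilon$.

Stop before $\sum_kv_k$ exceeds a large constant. The martingales $e^{\mathrm i\mathcal M_i+v/2}$, $i=1,\dots,N$, are then orthogonal and have bounded variance. The same holds for $\mathcal M_i^2-v$. Average over $i$ and apply the law of large numbers to $h_0$. This proves both conclusions of the proposition with $(\mathcal M[B],v[B])$ in place of $(\mathcal Y,v_L)$.

*Uniformity.* The map $B\mapsto\mathcal M[B]$ is affine, and its finitely many coefficients have mean square $O(\alpha^2LT_{m_0})$. The map $B\mapsto\sqrt{v[B]}$ is $C_\varepsilon$-Lipschitz. A finite net therefore makes the convergence uniform in $B$, and we may substitute $B=\hat A$.

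On $\{\max_jt_j\le\tau\}$, Pythagoras' theorem gives
$$v[B]=\alpha^2\sum_{k<l}c_{l-k}\Big\|\sum_{j\ge1}\Big(\varphi_k1_{0\le k<t_j}-\big(\varphi_l+O_k(B_{kl}-A_{kl})\big)1_{0\le l<t_j}\Big)\theta_j\Big\|^2 .$$
With $A$ in place of $B$, the right side equals $v_L$ by (2.1). So (B.2) controls $\sqrt{v[\hat A]}-\sqrt{v_L}$, and (B.1) controls $\mathcal M[\hat A]-\mathcal Y$. Let $\varepsilon\to0$. ∎

### B.2. The covariance for $H\le1/4$

**Lemma B.1.** Let $H\le1/4$ and $N\to\infty$. Uniformly in $s\le t$,
$$\Big(C^L_{st}-\frac{\mu_L}L\sum_{0\le k<s}\Gamma_{kk}\odot\Gamma'_k\Big)1_{t\le\tau}\to0\quad\text{in }L^1 .$$

*Proof.* Apply (2.1). The edges with exactly one endpoint in $[0,s)$, or exactly one in $[0,t)$, contribute $O(\omega_L^2)$. This tends to zero because $H\le1/4$. Hence
$$C^L_{st}=\alpha^2\sum_{0\le k<l<s}c_{l-k}\langle\varphi_l-\varphi_k,\varphi_l-\varphi_k\rangle+o(1).\tag{B.3}$$

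Fix $k<l$, and put $r=l-k$, $x=r/L$ and $u=k-\lceil\sqrt{rL}\rceil$. Define
$$\eta=\alpha\sum_{u\le i<j}\sqrt{c_{j-i}}\,(1_{i\in[k,l)}-1_{j\in[k,l)})Z_{ij}.$$
The omitted edges have total weight at most $rT_{k-u}\lesssim r^{2H}x^{1/4}$. So $\eta$ has i.i.d. Gaussian entries of variance $\omega_r^2(1+O(x^{1/4}))$, and it is independent of $\mathcal G_u$.

The matrix square root is Lipschitz on $\{\Gamma\succeq\kappa I\}$. Thus (A.1) gives $\|(R_i-R_u)1_{i^+<\tau}\|_2\lesssim x^{1/8}$ for $u\le i<l$. By martingale orthogonality and (3.2),
$$\|(h_l-h_k-\eta R_u)1_{l\le\tau}\|_2\lesssim\omega_rx^{1/8}+x^{1/2}\lesssim x^{3/8}.$$

Now apply Taylor's formula to $\varphi(h_k+\eta R_u)$. The remainder is $O(\omega_r^2)$ in $L^2$, since $\eta$ has Gaussian entries. Then replace $\varphi'(h_k)$ by $\varphi'(h_u)$. By Cauchy–Schwarz, the boundedness of $\varphi'$ and (A.1), this costs $O(\omega_rx^{1/16})$. We obtain
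$$\big\|\delta_{kl}-\big(\varphi'(h_u)\odot(\eta R_u)\big)1_{l\le\tau}\big\|_2\lesssim x^{5/16}.$$

Given $\mathcal G_u$, the rows of $\varphi'(h_u)\odot(\eta R_u)$ are independent. Its Gram matrix has conditional mean $\operatorname{Var}(\eta_{11})\,\Gamma_{uu}\odot\Gamma_u'$ and fluctuations $O(\omega_r^2N^{-1/2})$. Using (A.1) to return from $u$ to $k$,
$$\mathbb E\big|\langle\delta_{kl},\delta_{kl}\rangle-\omega_r^2\,\Gamma_{kk}\odot\Gamma_k'\,1_{l\le\tau}\big|\lesssim x^{9/16}+\omega_r^2N^{-1/2}.$$

Sum these errors in (B.3). The second term gives $O(\mu_LN^{-1/2})$. For the first, the lags $r\le\varepsilon L$ give $O(\varepsilon^{1/16})$ by (2.2), and the other lags give $O(\omega_L^2/\varepsilon)$. The total therefore tends to zero.

The main term is $\alpha^4\sum_{0\le k<s}\Sigma_{s-k-1}\,\Gamma_{kk}\odot\Gamma'_k$. To conclude, note that $\Sigma_{\lfloor\varepsilon L\rfloor}/\Sigma_L\to1$ for every $\varepsilon\in(0,1)$ when $H\le1/4$. ∎

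### B.3. The limit equation

**Lemma B.2.** For each $T\le1$, equation (4.1), with (4.2) or (5.1) according to the value of $H$, has at most one solution in law on $[0,T]$. There is $\kappa>0$, independent of $T$, such that every solution satisfies $\mathbb E[\varphi(y_t)\varphi(y_t)^\top]\succeq2\kappa I$ for $t\le T$.

*Proof.* Write $[\cdot]_{1/4}$ for the $1/4$-Hölder seminorm in $L^2$. Let $H>1/4$, and consider the quadratic form in (5.1) evaluated at $f1_{[s,t)}$, for a process $f$. It is at most a constant times
$$(t-s)^{2H}\sup_{u\in[s,t]}\|f_u\|_2^2+\iint_{s<u<v<t}\frac{\|f_u-f_v\|_2^2}{(v-u)^{2-2H}}\,du\,dv.\tag{B.4}$$

*A priori bound.* Choose $\vartheta\in(2-4H,1)$. Since $\varphi$ is bounded, $\|\varphi(y_u)-\varphi(y_v)\|_2\lesssim\|y_u-y_v\|_2^\vartheta$. So (B.4) gives
$$[y]_{1/4}\lesssim1+[g]_{1/4}\lesssim1+[y]_{1/4}^\vartheta .$$
Both seminorms are therefore bounded independently of $T$. For $H\le1/4$, this is immediate from (4.2). Since $g$ is Gaussian and $\psi$ is bounded, the same bounds hold in $L^4$.

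*Non-degeneracy.* Condition on $g$. The map $y_0\mapsto y_t$ acts on each coordinate as an increasing diffeomorphism with derivative in $[e^{-C},e^C]$, and $|y_t-y_0-g_t|\le C$. By the a priori bound, $|g_t|\le C$ with probability at least $1/2$. So the density of $y_t$ is bounded below on any fixed cube, uniformly in $t$ and $T$. On a large cube, the functions $y\mapsto\varphi(y^a)$, $a\le n$, are linearly independent because $\varphi$ is not constant. This gives $\kappa$.

*Uniqueness.* Suppose that two solutions agree in law on $[0,t_0]$. Consider couplings $(y,y')$ such that $y_0=y_0'$, the pair $(g,g')$ is jointly Gaussian and independent of $y_0$, and $g=g'$ on $[0,t_0]$. Conditionally independent continuation gives one such coupling.

Let $\Delta=[g-g']_{1/4}$ on $[t_0,t_0+\ell]$. Since $g-g'$ is Gaussian, Gronwall's lemma bounds the $1/4$-Hölder seminorm of $y-y'$ in $L^4$ by $C\Delta$. For $f=\varphi(y)-\varphi(y')$,
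$$|f_u-f_v|\lesssim|(y-y')_u-(y-y')_v|+|y_v-y_v'|\,|y_u-y_v|.$$
Hence $[f]_{1/4}\lesssim\Delta$, and both $\|f_u\|_2$ and $\|y_u-y'_u\|_2$ are $O(\Delta\ell^{1/4})$.

Define a new Gaussian pair $(g,g')$ by applying the covariance formula to the $2n$-dimensional process $(y,y')$. The marginal laws of $g$ and $g'$ are unchanged, and $g=g'$ on $[0,t_0]$. Solving (4.1) with these noises gives a new coupling of the same two laws.

The new coupling has seminorm at most $C\ell^{1/4}\Delta$. For $H>1/4$ this follows from (B.4). For $H\le1/4$ it holds because the integrand in (4.2) is the Gram matrix of the vectors $\varphi(y^a_u)\otimes\varphi'(y^a_u)\in L^2\otimes L^2$, which are Lipschitz functions of $y_u\in L^2$.

Choose $\ell$ with $C\ell^{1/4}<1$ and iterate. The two laws then agree on $[0,t_0+\ell]$. Since $\ell$ does not depend on $t_0$, they agree on $[0,T]$. ∎

### B.4. Proof of Theorems 4.1 and 5.1

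Take $\kappa$ from Lemma B.2. Take $\beta=1/4$ if $H>1/4$, and $\beta=1/5$ otherwise. Fix a countable dense set of times containing the times of interest.

Consider any deterministic sequence of outcomes, with $L\to\infty$, along which:

- the quantity in (3.3) is bounded, and $\langle h_0,h_0\rangle\to Q$;
- the errors in Proposition 3.2, and in Lemma B.1 if $H\le1/4$, tend to zero at these times for all rational $\theta_j$.

Let $y^L_u$ be a uniformly chosen row of $h_{\lfloor uL\rfloor\wedge\tau}$, with the same row for all $u$. These processes are bounded and asymptotically equicontinuous in mean square. Along a subsequence, $\tau/L\to T$, and the finite-dimensional laws converge to those of a process $y$ that is $\beta$-Hölder in mean square.

The functions $\varphi,\varphi',\psi$ are bounded and Lipschitz. So the matrices $\Gamma$ and $\Gamma'$, up to time $\tau$, converge uniformly to the corresponding expectations under $y$. The Riemann sums of $\psi$ converge in law, jointly with $y^L$.

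For times below $T$, the covariance $C^L$ converges to (4.2) if $H\le1/4$, by Lemma B.1. If $H>1/4$, then (2.1) expresses $C^L$ as a Riemann sum for (5.1). By the Hölder bound, the lags below $\varepsilon L$ contribute $O(\varepsilon^{2H-1/2})$. The lags above $L/\varepsilon$ contribute $O(\varepsilon^{1-2H})$. So $C^L$ converges to (5.1).

Proposition 3.2 and continuity now show that $y$ solves (4.1) on $[0,T]$. For $H\le1/4$, the required Hölder regularity follows from (4.2). By Lemma B.2,
$$\Gamma_{\tau\tau}\to\mathbb E[\varphi(y_T)\varphi(y_T)^\top]\succeq2\kappa I .$$
Thus $\tau=L$ eventually, $T=1$, and $y$ is the unique solution.

The second moments of the rows of $g^L$ and $h_0$ converge, and the drift is bounded. So $|y_u^L|^2$ is uniformly integrable, and the convergence holds in the 2-Wasserstein distance.

Finally, by tightness and a diagonal argument, such a sequence of outcomes can be selected from any sequence of events whose probabilities are bounded away from zero. This proves existence. It also shows that neither $\{\tau<L\}$, nor the event that the Wasserstein distance exceeds a fixed positive number, can have probability bounded away from zero along a subsequence. ∎

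### B.5. Proof of Theorem 4.2

We treat the columns separately, so take $n=1$. Since $\sigma\to0$, Proposition 3.1 gives $\max_t\|g_t^L1_{t\le\tau}\|_2\to0$. Together with (3.3), this gives $\max_{t\le\tau}\|g_t^L\|\to0$ in probability. By Gronwall's lemma,
$$\max_{k\le\tau}\|h_k-\Phi_{k/L}(h_0)\|\to0\quad\text{in probability.}$$

Along the flow, $\frac d{dt}\varphi(y)^2=-\lambda\varphi'(y)^2\varphi(y)^2$. Hence $\|\varphi(\Phi_t(h_0))\|^2\ge c\|\varphi_0\|^2$ for $t\le1$, with $c=e^{-\lambda\|\varphi'\|_\infty^2}$. It follows that
$$\limsup_L\mathbb P(\tau<L)\le\sup_N\mathbb P\big(\|\varphi_0\|^2<2\kappa/c\big).$$
On the last event, at least half of the entries satisfy $\varphi(h_{0,i})^2<4\kappa/c$. By Markov's inequality, its probability is at most $2\,\mathbb P(\varphi(y_0)^2<4\kappa/c)$. This tends to zero with $\kappa$, because $\varphi\ne0$ almost everywhere. ∎

### B.6. Proof of Corollary 5.2

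At $\alpha=\alpha_*$ we have $\max(\lambda_L,\mu_L)=1$. Part 1 is Theorem 4.2 with $\lambda=0$.

For part 2, pass to a subsequence with $(\lambda_L,\mu_L)\to(\lambda,\mu)\ne(0,0)$. If $\mu=0$, apply Theorem 4.2 and note that $\psi\not\equiv0$.

If $\mu>0$, then $N\to\infty$, because $\mu_L=\lambda_L^2N^2\Sigma_L/L$ and $\Sigma_L=o(L)$. So Theorem 4.1 or Theorem 5.1 applies. Tightness follows from (3.3) and $\mathbb P(\tau=L)\to1$. If $y$ were constant in time, then $g_t=\lambda t\psi(y_0)/2$ would be both a function of $y_0$ and independent of $y_0$, and hence deterministic. But (4.2) or (5.1) gives it positive variance.

For part 3, keep $N$ and $\alpha$, and let $L'$ be the smallest depth with $\max(\lambda_{L'},\mu_{L'})\ge1$. Since $\alpha\to0$, we have $L'\to\infty$ and $\max(\lambda_{L'},\mu_{L'})\to1$. So part 2 applies at depth $L'$. Finally, $\max(\lambda_L,\mu_L)\lesssim(L/L')^2$, and the left side diverges. Hence $L'=o(L)$. ∎
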